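\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\va}{{\vec a}}
\newcommand{\vb}{{\vec b}}
\newcommand{\vj}{{\vec\jmath}}
\newcommand{\sd}{\mathsf d}
\newcommand{\sC}{\mathsf C}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\aswto}{\stackrel{a.s.w.}{\longrightarrow}}

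\title[Weighted cycle counts and Chinese restaurant processes]{Limit theorems for weighted cycle counts of Chinese restaurant processes: sharp conditions on the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the weighted cycle counts $\sum_j a_jC_{n,j}$ of the permutations induced by the Chinese restaurant process with $(\alpha,\theta)$-seating, $\alpha\in(0,1)$, $\theta>-\alpha$, centered by their conditional mean given the table frequencies. For arbitrary real weights, we give a necessary and sufficient condition for tightness at scale $n^{\alpha/2}$. Under it, the conditional finite-dimensional distributions converge in probability to Gaussian ones. If this condition holds with a smaller parameter in place of $\alpha$, then, after a linear term is removed from the weights, the quenched functional central limit theorem holds if and only if $|a_j-a_i|=o(j^{\alpha/2})$ uniformly over $j-\sqrt j\le i\le j$. In particular, the assumption $|a_{i+j}-a_i|\le Cj^\beta$ of Garza and Wang can be relaxed from $\beta<\alpha^2/2$ to $\beta<\alpha$, but not to $\beta=\alpha$. We apply the results to linear statistics with Sobolev test functions, and to the modulus of the characteristic polynomial at irrational angles on the unit circle.
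\end{abstract}
\maketitle

\section{Introduction}
The eigenvalues of a permutation matrix depend only on its cycle lengths. Many spectral statistics are therefore of the form
\[
S_{\va,n}=\sum_{j=1}^n a_jC_{n,j},
\]
where $C_{n,j}$ counts the cycles of length $j$. For uniform and Ewens permutations, this is the starting point of Wieand \cite{Wieand} on counting functions, of Hambly et al.\ \cite{HKOS} on characteristic polynomials, and of Ben Arous and Dang \cite{BD} on general linear statistics.

This paper concerns the permutations induced by the Chinese restaurant process with
\[
\alpha\in(0,1)\quad\text{and}\quad\theta>-\alpha.
\]
Given the table frequencies, their cycle counts are the occupancy counts of the urn model of Karlin \cite{Karlin}. Functional limit theorems for particular bounded weights were proved in \cite{DW,CK}. The closest earlier work is that of Garza and Wang \cite{GW,GWK}. They proved a quenched functional central limit theorem for $S_{\va,n}$ at scale $n^{\alpha/2}$, assuming
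\begin{equation}\label{eq:holder}
|a_{i+j}-a_i|\le Cj^\beta\quad\text{for all } i,j\in\N
\end{equation}
with $0\le\beta<\alpha^2/2$. They suggested that $\beta<\alpha/2$ might suffice, predicted a phase transition when $\sum_j a_j^2j^{-1-\alpha}$ diverges, and left open the characteristic polynomial on the unit circle. Other recent work treats different centerings \cite{BF,BF2,Wang} or a single growing cycle length \cite{GW26}. Tightness under mild conditions on the weights is singled out as a difficulty in \cite[Remark 1.3]{Wang}.

Our results are expressed through the norms
\[
\|\va\|_\rho^2=\int_0^\infty \Var\big(a_{N(r)}\big)\,\rho r^{-1-\rho}\,\dd r,\qquad \rho\in(0,1),
\]
where $N$ is a standard Poisson process and $a_0=0$. Adding $cj$ to each $a_j$ only adds $cn$ to $S_{\va,n}$, so weights should be considered modulo linear sequences. Theorem \ref{thm:fdd} locates the phase transition, with no assumption on the weights. If $\|\va\|_\alpha$ is finite after such a modification, then the conditional finite-dimensional distributions converge in probability. Otherwise, no centering makes $n^{-\alpha/2}S_{\va,n}$ tight. Theorem \ref{thm:main} assumes $\|\va\|_\rho<\infty$ for some $\rho<\alpha$, and shows that the functional limit theorem of \cite{GW} then holds if and only if
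\begin{equation}\label{eq:osc}
\osc_j(\va):=\max_{j-\sqrt j\le i\le j}|a_j-a_i|=o(j^{\alpha/2})\quad\text{as } j\to\infty.
\end{equation}
For any given sequence of weights, the two theorems decide the functional convergence for every $\alpha\in(0,1)$ with at most one exception.

Both thresholds turn out to lie beyond those anticipated in \cite{GW}. The optimal range in \eqref{eq:holder} is $\beta<\alpha$. For $a_j=j^\beta$ the transition occurs at $\beta=(1+\alpha)/2$, whereas $\sum_j a_j^2j^{-1-\alpha}$ diverges from $\beta=\alpha/2$ on. We also show that the functional limit theorem holds for all periodic test functions in $H^s$, $s>1/2$, exactly when $s\ge1-\alpha/2$. For the modulus of the characteristic polynomial at an irrational angle, we obtain the exact Diophantine conditions for both types of convergence.

\begin{remark}
We do not characterize functional convergence at the exceptional value of $\alpha$. There, $\|\va\|_\alpha<\infty$ and \eqref{eq:osc} are not sufficient (Remark \ref{rem:critical}). Nor do we identify limit laws at scales larger than $n^{\alpha/2}$.
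\end{remark}

Section \ref{sec:CRP} collects facts about the model. Section \ref{sec:FCLT} states and proves the main results. Sections \ref{sec:linear} and \ref{sec:char} contain the two applications.

\section{Chinese restaurant processes}\label{sec:CRP}
The first customer opens a round table. When $n$ customers are seated, the next one joins a given table of size $k$ with probability $(k-\alpha)/(n+\theta)$, in a uniformly chosen position, and opens a new table with the remaining probability. Reading the tables as cycles gives a permutation of $\{1,\dots,n\}$, whose matrix we denote by $M_n$.

The proportion of customers at each table converges almost surely. Let $p_1>p_2>\cdots$ be the ranked limits and $\calP$ the $\sigma$-algebra they generate. Write $\nu_\rho(\dd r)=\rho r^{-1-\rho}\dd r$ on $(0,\infty)$. We use the following standard facts; see \cite[Chapters 2--4]{Pitman}, \cite{PY} and \cite[Lemma 2.1]{Wang}.

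\begin{enumerate}[(F1)]
\item Given $\calP$, the partitions have the law obtained by throwing balls into urns with i.i.d.\ labels $Y_1,Y_2,\dots$ of law $(p_\ell)$. Thus, if $a_0=0$ and $K_{n,\ell}=\#\{i\le n:Y_i=\ell\}$, we may take $S_{\va,n}=\sum_\ell a_{K_{n,\ell}}$ for all $n\ge0$.
\item Almost surely $p_\ell\sim(\sd/\ell)^{1/\alpha}$, where $\sd=\mathsf s_{\alpha,\theta}/\Gamma(1-\alpha)\in(0,\infty)$ and $\mathsf s_{\alpha,\theta}$ is the $\alpha$-diversity. When $\theta=0$, the numbers $J_\ell:=\sd^{-1/\alpha}p_\ell$ are the ranked points of a Poisson process with intensity $\nu_\alpha$.
\item For fixed $\alpha$, the laws of $(p_\ell)$ for different values of $\theta$ are mutually absolutely continuous.
\item For measurable $f\ge0$,
\[
\E\sum_\ell f(p_\ell)=\frac{\Gamma(1+\theta)}{\Gamma(1-\alpha)\Gamma(\theta+\alpha)}\int_0^1f(p)\,p^{-1-\alpha}(1-p)^{\theta+\alpha-1}\,\dd p.
\]
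\end{enumerate}
By (F1) and (F3), a statement about conditional laws given $\calP$ that holds almost surely, or in probability, for one value of $\theta$ holds for all of them. By (F2)--(F4), each of $p_1$, $p_2$ and $p_2/p_1$ has a density.

\section{Central limit theorems for weighted sums of cycle counts}\label{sec:FCLT}
Throughout, $\va=(a_j)_{j\ge0}$ is a real sequence with $a_0=0$, and $\vj=(0,1,2,\dots)$. Set
\[
Z_{\va,n}(t)=n^{-\alpha/2}\left(S_{\va,\floor{nt}}-\E(S_{\va,\floor{nt}}\mid\calP)\right),\qquad t\in[0,1].
\]
This process is unchanged when $\va$ is replaced by $\va-c\vj$. With $\pi_j(r)=e^{-r}r^j/j!$, define
\[
v(r)=\Var(a_{N(r)})=\sum_{0\le i<j}\pi_i(r)\pi_j(r)(a_j-a_i)^2\in[0,\infty].
\]
Integrating term by term gives
\begin{equation}\label{eq:norm}
\|\va\|_\rho^2=\int v\,\dd\nu_\rho=\sum_{0\le i<j}\kappa_\rho(i,j)(a_j-a_i)^2,\qquad
\kappa_\rho(i,j)=\frac{\rho\,\Gamma(i+j-\rho)}{2^{i+j-\rho}\,i!\,j!}.
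\end{equation}

Let $N'$ be a standard Poisson process on a space $(\Omega',\P')$. Let $\mathcal M_\alpha$ be a Gaussian random measure with control measure $\nu_\alpha\otimes\P'$, independent of $\calP$. If $\|\va\|_\alpha<\infty$, then
\[
\calZ_\va(t)=\int_{\R_+\times\Omega'}\left(a_{N'(rt)}-\E'a_{N'(rt)}\right)\mathcal M_\alpha(\dd r,\dd\omega')
\]
is a well-defined centered Gaussian process. It is linear in $\va$ and has variance $t^\alpha\|\va\|_\alpha^2$. The quenched functional central limit theorem is the statement
\begin{equation}\label{eq:FCLT}
Z_{\va,n}\aswto\sqrt{\sd}\,\calZ_\va\quad\text{in } D([0,1]),
\end{equation}
meaning that, almost surely, the conditional laws given $\calP$ converge weakly. From \cite{GW,GWK} we use only the case $\beta=0$.

\begin{theorem}[{\cite[Theorem 3.1]{GW}, \cite[Theorem 1.1]{GWK}}]\label{thm:GW}
If $\va$ is bounded, then $\calZ_\va$ has a continuous version and \eqref{eq:FCLT} holds.
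\end{theorem}

Our main results are the next two theorems.

\begin{theorem}\label{thm:fdd}
Let $\va$ be arbitrary.
\begin{enumerate}[(i)]
\item If $\|\va-c\vj\|_\alpha<\infty$ for some $c\in\R$, then for all $t_1,\dots,t_d\in[0,1]$ and all bounded continuous $g:\R^d\to\R$,
\[
\E\left(g\big((Z_{\va,n}(t_i))_{i\le d}\big)\,\middle|\,\calP\right)\to
\E\left(g\big((\sqrt\sd\,\calZ_{\va-c\vj}(t_i))_{i\le d}\big)\,\middle|\,\calP\right)\quad\text{in probability.}
\]
\item If $\|\va-c\vj\|_\alpha=\infty$ for every $c\in\R$, then for every $L>0$,
\begin{equation}\label{eq:escape}
\sup_{y\in\R}\P\left(|S_{\va,n}-y|\le Ln^{\alpha/2}\,\middle|\,\calP\right)\to0\quad\text{almost surely.}
\end{equation}
In particular, for any $\calP$-measurable $y_n$, no subsequence of $n^{-\alpha/2}(S_{\va,n}-y_n)$ is tight.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:main}
Assume that $\|\va\|_\rho<\infty$ for some $\rho\in(0,\alpha)$. Then $\calZ_\va$ has a continuous version, and the following are equivalent:
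\begin{enumerate}[(a)]
\item the quenched convergence \eqref{eq:FCLT} holds;
\item $Z_{\va,n}\Rightarrow\sqrt\sd\,\calZ_\va$ in $D([0,1])$;
\item $\osc_j(\va)=o(j^{\alpha/2})$.
\end{enumerate}
\end{theorem}

Let $\alpha_*$ be the infimum of those $\rho\in(0,1)$ for which $\|\va-c\vj\|_\rho<\infty$ for some $c$, with $\inf\emptyset=1$. If $\alpha<\alpha_*$, then \eqref{eq:escape} holds. If $\alpha>\alpha_*$, then Theorem \ref{thm:main} applies to some $\va-c\vj$. So only the functional convergence at $\alpha=\alpha_*$ is left undecided.

\subsection{Preliminary estimates}
In the proofs of the two theorems, $C$ denotes a constant depending only on $\alpha,\theta,\rho$, and $\sC$ a finite $\calP$-measurable variable that does not depend on $\va$. A subscript $\va$ allows dependence on the weights. Values may change from line to line.

Write $\kappa_\rho(i,j)$ as the product of $\rho2^\rho\Gamma(i+j-\rho)/(i+j)!$ and $\binom{i+j}i2^{-i-j}$. Stirling's formula then gives $\kappa_\alpha\le C\kappa_\rho$ for $\rho\le\alpha$, and
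\begin{equation}\label{eq:kappa}
\kappa_\rho(i,j)\ge C^{-1}j^{-3/2-\rho}\quad\text{for } j-\sqrt j\le i<j.
\end{equation}
Since $v(r)\le\E a_{N(r)}^2$, we also have
\begin{equation}\label{eq:l2}
\|\va\|_\rho^2\le C\sum_{j\ge1}a_j^2j^{-1-\rho}.
\end{equation}

Suppose for the rest of this subsection that $\|\va\|_\rho<\infty$ for some $\rho\le\alpha$. Then $\|\va\|_\alpha\le C\|\va\|_\rho$, and comparing the densities of $\nu_\alpha$ and $\nu_\rho$ gives
\begin{equation}\label{eq:tail}
\int_R^\infty v(rt)\,\nu_\alpha(\dd r)\le CR^{\rho-\alpha}\|\va\|_\rho^2,\qquad R>0,\ t\in[0,1].
\end{equation}
Taking $i=j-1$ in \eqref{eq:kappa} gives the crude bound
\begin{equation}\label{eq:crude}
|a_j-a_{j-1}|\le C\|\va\|_\rho\,j^2.
\end{equation}
Put $m(r)=\E a_{N(r)}$ and $X(r)=a_{N(r)}-m(r)$. Let $X^*(r)=\sup_{s\le r}|X(s)|$, and let $V(r)$ be the total variation of $X$ on $[0,r]$. By \eqref{eq:crude}, $V(r)\le C\|\va\|_\rho(N(r)^3+\E N(r)^3)$. Hence
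\begin{equation}\label{eq:V}
\E V(r)^2\le C\|\va\|_\rho^2(r+r^6)\ \ (r>0),\qquad \E X^*(r)^4\le C_\va r\ \ (r\le1).
\end{equation}
For $f$ of polynomial growth, the derivative of $\E f(N(r))$ equals both $\E(f(N(r)+1)-f(N(r)))$ and $r^{-1}\operatorname{Cov}(f(N(r)),N(r))$. Therefore
\begin{equation}\label{eq:deriv}
|m'(r)|+|v'(r)|\le C_\va(1+r)^5,\qquad |m'(r)|\le\sqrt{v(r)/r}.
\end{equation}

For $M\in\N$, define the truncation $a_j^M=(a_j\wedge M)\vee(-M)$ and the remainder $\vb^M=\va-\va^M$. We have $|b_j^M-b_i^M|\le|a_j-a_i|$. So \eqref{eq:norm} and dominated convergence give
\begin{equation}\label{eq:trunc}
\lim_{M\to\infty}\|\vb^M\|_\rho=0,\qquad \osc_j(\vb^M)\le\osc_j(\va).
\end{equation}

We claim no novelty for the next lemma. Its first part rests on a density bound found in \cite{DuW}, and its second on Hoeffding's decomposition.

\begin{lemma}\label{lem:var}
Almost surely, for all $n$ and $\ell$,
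\begin{gather}
\Var(a_{K_{n,\ell}}\mid\calP)\le\frac{v(np_\ell)}{1-p_\ell},\qquad
\left|\E(a_{K_{n,\ell}}\mid\calP)-m(np_\ell)\right|^2\le\frac{p_\ell\,v(np_\ell)}{1-p_\ell},\label{eq:bin}\\
\Var(S_{\va,n}\mid\calP)\le2\sum_\ell\Var(a_{K_{n,\ell}}\mid\calP).\label{eq:two}
\end{gather}
\end{lemma}
\begin{proof}
We work given $\calP$. Let $p=p_\ell$, $\Theta(j)=\P(K_{n,\ell}=j)/\pi_j(np)$ and $h(x)=\log((1-x/n)/(1-p))$. For $j\le n$,
\[
\log\Theta(j)=\sum_{i=0}^{j-1}h(i)-\int_0^{np}h(x)\,\dd x\le h(0),
\]
because $h$ decreases and vanishes at $np$. Thus $\Theta\le1/(1-p)$, which gives the first bound in \eqref{eq:bin}. It also gives $\Var\Theta(N(np))\le p/(1-p)$, and the second bound follows by the Cauchy--Schwarz inequality.

By bounded convergence, it suffices to prove \eqref{eq:two} for a sum over finitely many urns. Set $e_\ell(y)=(\mathbf 1_{\{y=\ell\}}-p_\ell)/\sqrt{p_\ell(1-p_\ell)}$ and $R_{\ell\ell'}=\E e_\ell(Y_1)e_{\ell'}(Y_1)$. For finitely supported $(x_\ell)$,
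\[
\Var(x_{Y_1})=\frac12\sum_{\ell\ne\ell'}p_\ell p_{\ell'}(x_\ell-x_{\ell'})^2\le2\sum_\ell p_\ell(1-p_\ell)x_\ell^2,
\]
so $2I-R$ is positive semidefinite. By Schur's product theorem, so is $2I-R^{\circ k}=(2I-R)\circ R^{\circ(k-1)}$ for every $k\ge1$, where $\circ$ is the entrywise product.

The variable $a_{K_{n,\ell}}$ is a symmetric function of the indicators $\mathbf 1_{\{Y_i=\ell\}}$, $i\le n$. Hence
\[
a_{K_{n,\ell}}-\E a_{K_{n,\ell}}=\sum_{k=1}^nc_{\ell,k}H_{\ell,k},\qquad
H_{\ell,k}=\binom nk^{-1/2}\sum_{|A|=k}\prod_{i\in A}e_\ell(Y_i),
\]
where $A$ runs over subsets of $\{1,\dots,n\}$. Since $\E H_{\ell,k}H_{\ell',k'}=\mathbf 1_{\{k=k'\}}(R_{\ell\ell'})^k$, the variance of the sum is
$\sum_k\sum_{\ell,\ell'}c_{\ell,k}c_{\ell',k}(R_{\ell\ell'})^k\le2\sum_{\ell,k}c_{\ell,k}^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fdd}}
\begin{proof}[Proof of (i)]
We may assume $c=0$ and, by Section \ref{sec:CRP}, $\theta=2$. For any $\vb$ with $\|\vb\|_\alpha<\infty$, Lemma \ref{lem:var} and (F4) give
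\[
\E\Var(S_{\vb,n}\mid\calP)\le C\int_0^1\Var(b_{N(np)})\,p^{-1-\alpha}\,\dd p\le Cn^\alpha\|\vb\|_\alpha^2.
\]
Therefore, for all $n$ and all $t\in[0,1]$,
\[
\E\big(Z_{\va,n}(t)-Z_{\va^M,n}(t)\big)^2+\E\big(\calZ_\va(t)-\calZ_{\va^M}(t)\big)^2\le C\|\vb^M\|_\alpha^2.
\]
Apply Theorem \ref{thm:GW} to $\va^M$ and let $M\to\infty$, using \eqref{eq:trunc}. This proves the claim for bounded Lipschitz $g$. The general case follows by passing to subsequences along which a countable convergence-determining class of such functions converges almost surely.
\end{proof}

For (ii) we use Bartlett's formula for a conditional characteristic function \cite{Bartlett}. The way the linear term arises is analogous to the term $c\log p$ in Erd\H os's theorem on finitely distributed additive functions \cite{Erdos}.

\begin{proof}[Proof of (ii)]
Fix frequencies with $p_\ell\sim(\sd/\ell)^{1/\alpha}$ and work given $\calP$. We show that
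\[
\psi_n(x):=\E\exp(\ii xn^{-\alpha/2}S_{\va,n})\to0\quad\text{for every } x\ne0.
\]
This suffices, since by Esseen's inequality \cite[Chapter 1]{Petrov} the supremum in \eqref{eq:escape} is at most $CL\int_{-1/L}^{1/L}|\psi_n(x)|\,\dd x$.

The vector $(K_{n,\ell})_\ell$ has the law of independent Poisson variables with means $np_\ell$, conditioned to sum to $n$. Hence
\[
\psi_n(x)=\frac1{2\pi\,\pi_n(n)}\int_{-\pi}^\pi e^{-\ii n\phi}\prod_\ell\varphi_\ell(\phi)\,\dd\phi,\qquad
\varphi_\ell(\phi)=\sum_{j\ge0}\pi_j(np_\ell)\,e^{\ii xn^{-\alpha/2}a_j+\ii\phi j}.
\]
By Parseval's identity, $\int_{-\pi}^\pi|\varphi_\ell|^2=2\pi\sum_j\pi_j(np_\ell)^2\le C(np_\ell)^{-1/2}$. Apply the Cauchy--Schwarz inequality to the factors $\ell=1,2$, and use $\pi_n(n)\ge C^{-1}n^{-1/2}$. This gives $|\psi_n(x)|\le\sC\sup_\phi\prod_{\ell\ge3}|\varphi_\ell(\phi)|$. Since $|\varphi|\le\exp(-(1-|\varphi|^2)/2)$, the product is at most $e^{-\Phi_n(\phi)}$, where
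\begin{gather*}
\Phi_n(\phi)=\sum_{0\le i<j}\lambda_n(i,j)\left[1-\cos\left(xn^{-\alpha/2}(a_j-a_i)+\phi(j-i)\right)\right],\\
\lambda_n(i,j)=\sum_{\ell\ge3}\pi_i(np_\ell)\pi_j(np_\ell).
\end{gather*}
For fixed $i<j$, the function $\pi_i\pi_j$ is continuous and bounded by $r\wedge1$. A Riemann sum approximation therefore gives $n^{-\alpha}\lambda_n(i,j)\to\sd\,\kappa_\alpha(i,j)$.

Suppose that $\psi_n(x)\not\to0$. Then $\Phi_n(\phi_n)$ is bounded along a subsequence, for some $\phi_n\in[-\pi,\pi]$. The term $(i,j)=(0,1)$ forces $\phi_n=O(n^{-\alpha/2})$. Along a further subsequence, $n^{\alpha/2}\phi_n\to-cx$ for some $c\in\R$. Fatou's lemma and \eqref{eq:norm} now give
\[
\frac{\sd x^2}2\|\va-c\vj\|_\alpha^2\le\liminf\Phi_n(\phi_n)<\infty,
\]
a contradiction.
\end{proof}

\subsection{Three maximal inequalities}
The inequalities concern, in turn, the limit process, a single urn, and a group of urns.

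\begin{lemma}\label{lem:limit}
If $\|\va\|_\rho<\infty$ with $\rho<\alpha$, then $\calZ_\va$ has a continuous version, and $\E\sup_{t\le1}|\calZ_\va(t)|\le C\|\va\|_\rho$.
\end{lemma}
\begin{proof}
Let $0\le s<t\le1$. By \eqref{eq:crude},
\[
\E(a_{N(rt)}-a_{N(rs)})^2\le C\|\va\|_\rho^2\,\E\left[N(rt)^4(N(rt)-N(rs))^2\right]\le C\|\va\|_\rho^2\,r(t-s)(1+r)^5.
\]
Use this for $r\le R:=(t-s)^{-1/7}$, and \eqref{eq:tail} for $r>R$. We obtain
\[
\E(\calZ_\va(t)-\calZ_\va(s))^2\le C\|\va\|_\rho^2\left((t-s)R^6+R^{\rho-\alpha}\right)\le C\|\va\|_\rho^2(t-s)^{(\alpha-\rho)/7}.
\]
The process is Gaussian and vanishes at $0$, so Kolmogorov's criterion with a high moment gives both claims.
\end{proof}

\begin{lemma}\label{lem:one}
If $\|\va\|_\alpha<\infty$ and \eqref{eq:osc} holds, then $\E X^*(r)^4=o(r^{2\alpha})$ as $r\to\infty$. In particular $v(r)=o(r^\alpha)$, and $v(r)\le C_\va r^\alpha$ for all $r>0$.
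\end{lemma}
\begin{proof}
Let $O(x)=\max_{j\le x}\osc_j(\va)$, which is $o(x^{\alpha/2})$. For $i\le j$, move from $j$ down to $i$ by steps $k\mapsto i\vee(k-\floor{\sqrt k})$. Every step except possibly the last lowers $\sqrt k$ by at least $1/4$. Hence
\[
|a_j-a_i|\le O(j)\left(1+4(\sqrt j-\sqrt i)\right).
\]
For $r\ge2$ it follows that
\[
U:=\sup_{r/2\le s\le r}|a_{N(s)}-a_{\floor s}|\le C\,O(N(r)\vee r)\Big(1+r^{-1/2}\sup_{s\le r}|N(s)-s|\Big).
\]
The last factor is bounded in $L^8$ by Doob's inequality, and $O(N(r)\vee r)$ has $L^8$ norm $o(r^{\alpha/2})$. So $\|U\|_{L^4}=o(r^{\alpha/2})$. Since $|X|\le U+\E U$ on $[r/2,r]$, summing over dyadic intervals proves the first claim. For $r\le1$, the bound on $v$ follows from \eqref{eq:V}.
\end{proof}

The third inequality is a version, for processes of bounded variation, of the local maximal inequalities of empirical process theory. We follow the usual argument; compare \cite[Section 5]{CCK}. The symmetrization, contraction and entropy bounds used in it are in \cite[Chapters 4, 6 and 11]{LT}.

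\begin{lemma}\label{lem:max}
Let $(\xi_\ell)$ be finitely many independent centered c\`adl\`ag processes on $[0,T]$ with $\xi_\ell(0)=0$. Let $V_\ell(t)$ be the total variation of $\xi_\ell$ on $[0,t]$. Suppose that $\sigma,w,u>0$ satisfy
\[
\sup_t\sum_\ell\E\xi_\ell(t)^2\le\sigma^2,\qquad\sum_\ell\E V_\ell(T)^2\le w^2,\qquad\E\sup_{\ell,t}\xi_\ell(t)^2\le u^2.
\]
Then, with $\Lambda=\log(e+w^2/\sigma^2)$ and an absolute constant $C$,
\[
\E\sup_t\Big|\sum_\ell\xi_\ell(t)\Big|\le C\left(\sigma\sqrt\Lambda+u\Lambda\right).
\]
\end{lemma}
\begin{proof}
Let $(\varepsilon_\ell)$ be independent random signs, and set
\[
H=\E_\varepsilon\sup_t\Big|\sum_\ell\varepsilon_\ell\xi_\ell(t)\Big|,\qquad\Delta^2=\sup_t\sum_\ell\xi_\ell(t)^2,\qquad F(t)=\sum_\ell V_\ell(t)^2.
\]
For $s<t$ we have $\sum_\ell(\xi_\ell(t)-\xi_\ell(s))^2\le F(t)-F(s)$. So the range of $(\xi_\ell(t))_\ell$ is covered by at most $1+F(T)/x^2$ Euclidean balls of radius $x$. This range contains $0$ and has diameter at most $2\Delta$. Dudley's entropy bound gives $H^2\le C\Delta^2\log(e+F(T)/\Delta^2)$. Using $\log y\le\Lambda+ye^{-\Lambda}$, we get
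\[
\E H^2\le C\left(\Lambda\,\E\Delta^2+\sigma^2\right)<\infty.
\]
Next, by symmetrization and the contraction principle for $x\mapsto x^2$,
\[
\E\Delta^2\le\sigma^2+2\,\E\sup_t\Big|\sum_\ell\varepsilon_\ell\xi_\ell(t)^2\Big|\le\sigma^2+8\,\E\Big(H\sup_{\ell,t}|\xi_\ell(t)|\Big)\le\sigma^2+8u\|H\|_{L^2}.
\]
Thus $\|H\|_{L^2}^2\le C\Lambda(\sigma^2+u\|H\|_{L^2})$, which yields $\|H\|_{L^2}\le C(\sigma\sqrt\Lambda+u\Lambda)$. By symmetrization, the expectation in the statement is at most $2\E H$.
\end{proof}
By Fatou's lemma, the bound extends to countable families for which, almost surely, the series converges for all $t$.

\subsection{Sufficiency of the oscillation condition}
The key estimate is the following.

\begin{proposition}\label{prop:key}
Let $0<\rho<\alpha$. There is a finite $\calP$-measurable $\sC$ with the following property. If $\|\va\|_\rho<\infty$ and \eqref{eq:osc} holds, then almost surely, for all $\epsilon>0$,
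\[
\limsup_{n\to\infty}\P\Big(\sup_{t\le1}|Z_{\va,n}(t)|>\epsilon\;\Big|\;\calP\Big)\le\frac{\sC\|\va\|_\rho}\epsilon.
\]
\end{proposition}

In the proof, Lemma \ref{lem:max} handles all but the largest urns. Among the largest urns, only boundedly many can deviate substantially at the same time, and each of those is controlled by Lemma \ref{lem:one}.

\begin{proof}
We may assume $\theta=0$ and $\va\neq0$. Put $\delta=\alpha-\rho$ and $\eta=\delta/10$. Let $(N_\ell)$ be independent standard Poisson processes, independent of $\calP$, and let $X_\ell,X_\ell^*$ be the corresponding copies of $X,X^*$. Define
\[
\Xi(t)=\sum_\ell X_\ell(tJ_\ell).
\]
Almost surely this converges for all $t$, because $\sum_\ell J_\ell<\infty$ and $m(r)=O(r)$ near $0$.

In Steps 1--3 we take $n=2^h$ with $h\in\N$, and $k_n=\floor{(1-\eta)h}$. Split the urns into
\[
I_0=\{\ell:nJ_\ell\le1\},\quad I_k=\{\ell:2^{k-1}<nJ_\ell\le2^k\}\ \ (1\le k\le k_n),\quad I_*=\{\ell:nJ_\ell>2^{k_n}\}.
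\]
Since $J_\ell\sim\ell^{-1/\alpha}$,
\begin{equation}\label{eq:sizes}
\sum_{\ell\in I_0}nJ_\ell\le\sC n^\alpha,\qquad|I_k|\le\sC n^\alpha2^{-k\alpha}\ \ (k\ge1),\qquad|I_*|\le\sC n^{\alpha\eta}.
\end{equation}
Let $G_n=\{in^{-6}:0\le i\le n^7\}$. By \eqref{eq:deriv}, for $t,t'\in[0,n]$ with $|t-t'|\le n^{-6}$,
\begin{equation}\label{eq:grid}
\sum_\ell\big(|v(tJ_\ell)-v(t'J_\ell)|+|m(tJ_\ell)-m(t'J_\ell)|\big)\le\sC_\va/n.
\end{equation}

\emph{Step 1: conditional variances.} Let $\Sigma_k(t)=\sum_{\ell\in I_k}v(tJ_\ell)$ for $0\le k\le k_n$ and $t\le n$. The points $nJ_\ell$ form a Poisson process with intensity $n^\alpha\nu_\alpha$. Hence
\[
\E\Sigma_k(t)\le C\|\va\|_\rho^2n^\alpha2^{-k\delta},
\]
by \eqref{eq:tail} when $k\ge1$ and by $\|\va\|_\alpha\le C\|\va\|_\rho$ when $k=0$. By Lemma \ref{lem:one}, each term of $\Sigma_k(t)$ is at most $b:=C_\va n^{\alpha(1-\eta)}$. The exponential formula for Poisson processes gives $\E e^{\Sigma_k(t)/b}\le e^{2\E\Sigma_k(t)/b}$, so
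\[
\P\left(\Sigma_k(t)>2\E\Sigma_k(t)+bh^2\right)\le e^{-h^2}.
\]
These bounds are summable over $k\le k_n$, $t\in G_n$ and $h\in\N$. By the Borel--Cantelli lemma and \eqref{eq:grid}, almost surely, for all large $h$ and all $k\le k_n$,
\[
\sup_{t\le n}\Sigma_k(t)\le\sigma_k^2:=C\|\va\|_\rho^2n^\alpha2^{-k\delta}+n^{\alpha-\alpha\eta/2}.
\]

\emph{Step 2: the urns outside $I_*$.} Given $\calP$, apply Lemma \ref{lem:max} to the processes $X_\ell(tJ_\ell)$, $t\le n$, $\ell\in I_k$, with $\sigma=\sigma_k$. By \eqref{eq:V} and \eqref{eq:sizes} we may take $w^2=\sC\|\va\|_\rho^2n^\alpha2^{6k}$, so that $\Lambda\le\sC(k+1)$. By the same bounds and Lemma \ref{lem:one},
\[
\sum_{\ell\in I_k}\E\left(X_\ell^*(nJ_\ell)^4\mid\calP\right)\le\sC_\va n^\alpha2^{k\alpha}\le\sC_\va n^{2\alpha-\alpha\eta}.
\]
So we may take $u=\sC_\va n^{\alpha/2-\alpha\eta/4}$. Summing over $k$ gives, for all large $h$,
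\begin{equation}\label{eq:small}
n^{-\alpha/2}\,\E\Big(\sup_{t\le n}\Big|\sum_{\ell\notin I_*}X_\ell(tJ_\ell)\Big|\;\Big|\;\calP\Big)\le\sC\|\va\|_\rho\sum_{k\ge0}\sqrt{k+1}\,2^{-k\delta/2}+\sC_\va h^2n^{-\alpha\eta/4}.
\end{equation}

\emph{Step 3: the urns in $I_*$.} Let $y=n^{\alpha/2-2\alpha\eta}$. Call $\ell\in I_*$ \emph{bad at time $t$} if $|X_\ell(tJ_\ell)|>y$. The pairs $(J_\ell,N_\ell)$ form a marked Poisson process. So, without conditioning on $\calP$, the number of bad urns at a fixed time $t\le n$ is Poisson distributed. By Chebyshev's inequality and \eqref{eq:tail}, its mean is at most
\[
y^{-2}n^\alpha\int_{2^{k_n}}^\infty v(rt/n)\,\nu_\alpha(\dd r)\le C_\va n^{4\alpha\eta-(1-\eta)\delta}\le C_\va n^{-\delta/2}.
\]
Let $Q=\lceil16/\delta\rceil$, and let $A_n$ be the event that at least $Q$ urns are bad at some time in $G_n$. Then $\P(A_n)\le C_\va n^7n^{-8}$. This is summable over $n=2^h$, so $\P(A_n\mid\calP)\to0$ almost surely.

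Let $A_n'$ be the event that $\sum_\ell N_\ell(tJ_\ell)$ jumps at least twice between two neighbouring points of $G_n$. Then $\P(A_n'\mid\calP)\le n^7(n^{-6}\sum_\ell J_\ell)^2\to0$. Outside $A_n'$, the counts at any time $t\le n$ all agree with those at one of the two neighbouring grid points. Hence, outside $A_n\cup A_n'$, \eqref{eq:grid} gives
\[
\sup_{t\le n}\Big|\sum_{\ell\in I_*}X_\ell(tJ_\ell)\Big|\le|I_*|y+Q\max_{\ell\in I_*}X_\ell^*(nJ_\ell)+\sC_\va/n.
\]
By \eqref{eq:sizes}, $|I_*|y=o(n^{\alpha/2})$. Since $nJ_\ell\to\infty$ uniformly over $I_*$, Lemma \ref{lem:one} gives
\[
\E\Big(\max_{\ell\in I_*}X_\ell^*(nJ_\ell)^4\;\Big|\;\calP\Big)\le o(n^{2\alpha})\sum_\ell J_\ell^{2\alpha}=o(n^{2\alpha}).
\]
Combining this with \eqref{eq:small}, we obtain almost surely, for all $\epsilon>0$,
\begin{equation}\label{eq:poisson}
\limsup_{n\to\infty}\P\Big(\sup_{t\le n}|\Xi(t)|>\epsilon n^{\alpha/2}\;\Big|\;\calP\Big)\le\sC\|\va\|_\rho/\epsilon.
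\end{equation}
This holds first along $n=2^h$. By monotonicity of the supremum, it holds along all real $n$ with a larger $\sC$.

\emph{Step 4: de-Poissonization.} We work given $\calP$. Let $\tau_k$ be the arrival times of the standard Poisson process $\sum_\ell N_\ell(tp_\ell)$, and realize the urn scheme as $K_{k,\ell}=N_\ell(\tau_kp_\ell)$. With $\mu(t)=\sum_\ell m(tp_\ell)$,
\begin{equation}\label{eq:depoisson}
S_{\va,k}-\E S_{\va,k}=\Xi(\sd^{1/\alpha}\tau_k)+[\mu(\tau_k)-\mu(k)]+[\mu(k)-\E S_{\va,k}].
\end{equation}
Since $\P(\tau_n>2n)\to0$, the maximum of the first term over $k\le n$ obeys the required bound by \eqref{eq:poisson}.

For the other two terms, put $g(t)=\sum_\ell\sup_{s\le t}\sqrt{p_\ell v(sp_\ell)}$. We have $\sum_\ell p_\ell^{(1+\alpha)/2}<\infty$, because $\alpha<1$. So Lemma \ref{lem:one} and dominated convergence show that $g$ is finite and $g(t)=o(t^{\alpha/2})$. By \eqref{eq:bin}, the last term in \eqref{eq:depoisson} is at most $g(n)/\sqrt{1-p_1}$ in absolute value for all $k\le n$.

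By \eqref{eq:deriv}, $|\mu'(t)|\le g(t)/\sqrt t$. Hence
\[
|\mu(\tau_k)-\mu(k)|\le2g(\tau_k\vee k)\,\frac{|\tau_k-k|}{\sqrt k}=:\epsilon_k\,k^{(\alpha-1)/2}|\tau_k-k|,
\]
where $\epsilon_k\to0$ almost surely. Doob's inequality on dyadic blocks gives $\E\max_{k\le n}k^{\alpha-1}(\tau_k-k)^2\le Cn^\alpha$. So the maximum of the middle term over $k\le n$ is $o(n^{\alpha/2})$ in probability.
\end{proof}

\subsection{Necessity of the oscillation condition}
Here we resample the two largest urns, which cancels both the centering and the contribution of all other urns.

\begin{proposition}\label{prop:nec}
If $\|\va\|_\alpha<\infty$ and $Z_{\va,n}$ converges weakly in $D([0,1])$ to a process with continuous paths, then \eqref{eq:osc} holds.
\end{proposition}
\begin{proof}
We write $o_\P$ for convergence in probability without conditioning, and $a(j)$ for $a_j$. For $0<s_1<s_2$, the integral $\int_{s_1}^{s_2}x^{-\alpha}v(xs)\,\dd s$ is at most a constant times $\int_{xs_1}^\infty v\,\dd\nu_\alpha$, which tends to $0$ as $x\to\infty$. Since $p_1$, $p_2$ and $p_2/p_1$ have densities, it follows that
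\begin{equation}\label{eq:typical}
v(xp_1)+v(xp_2)+v(xp_2/p_1)=o_\P(x^\alpha).
\end{equation}

Merge urns $1$ and $2$, and let $h_k$ be the number of balls among the first $k$ that fall in the merged urn. Put $q=p_1/(p_1+p_2)$. Given $\calP$, let $B$ and $B'$ be independent random walks with Bernoulli$(q)$ steps, independent of the merged scheme. Splitting the merged urn according to $B$, or according to $B'$, gives two copies of the original scheme. Their normalized processes have the same centering, so they differ by $n^{-\alpha/2}W(h_{\floor{nt}})$, where
\[
W(h)=a(B_h)+a(h-B_h)-a(B_h')-a(h-B_h').
\]
By hypothesis each copy is asymptotically equicontinuous in probability, and hence so is their difference. By \eqref{eq:bin} and \eqref{eq:typical}, the difference tends to $0$ in probability at each fixed $t$. It therefore tends to $0$ uniformly, in probability. Since $h_k$ has increments in $\{0,1\}$ and $h_k/k\to p_1+p_2>0$, we conclude that
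\[
\max_{h\le n}|W(h)|=o_\P(n^{\alpha/2}).
\]
Let $T_j=\min\{h:B_h=j\}$. Since $T_j/j\to1/q$,
\begin{equation}\label{eq:W}
a_j-a(B'_{T_j})+a(T_j-j)-a(T_j-B'_{T_j})=W(T_j)=o_\P(j^{\alpha/2}).
\end{equation}

Let $\zeta_j$ be either $T_j-j$ or $T_j-B'_{T_j}$. Given $\calP$, it has mean $r_j=jp_2/p_1$, variance at most $\sC j$, and point masses at most $\sC j^{-1/2}$. The last bound follows from the corresponding bound for binomial laws, since $T_j\ge j$ and $\P(T_j=h\mid\calP)=q\,\P(B_{h-1}=j-1\mid\calP)$. For fixed $L$ and large $j$, Stirling's formula gives $\pi_x(r_j)\ge\sC_L^{-1}j^{-1/2}$ whenever $|x-r_j|\le L\sqrt j$. Using Chebyshev's inequality twice, we get for large $j$
\[
\P\left(|a(\zeta_j)-m(r_j)|>\epsilon j^{\alpha/2}\mid\calP\right)\le\sC L^{-2}+\sC_L\,\epsilon^{-2}j^{-\alpha}v(r_j).
\]
By \eqref{eq:typical}, $a(\zeta_j)-m(r_j)=o_\P(j^{\alpha/2})$ for both choices of $\zeta_j$. So \eqref{eq:W} reduces to
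\begin{equation}\label{eq:near}
a(B'_{T_j})-a_j=o_\P(j^{\alpha/2}).
\end{equation}

By the central limit theorem, $\P(|qT_j-j|\le\sqrt j\mid\calP)$ has a positive limit. Since $B'$ is conditionally independent of $T_j$, the de Moivre--Laplace theorem gives $\P(B'_{T_j}=x\mid\calP)\ge\sC^{-1}j^{-1/2}$ for large $j$ and $|x-j|\le\sqrt j$. Fix $\epsilon>0$. By \eqref{eq:near}, the deterministic set
\[
E_j=\left\{x\in\N:|x-j|\le\sqrt j,\ |a_x-a_j|>\epsilon j^{\alpha/2}\right\}
\]
has $o(\sqrt j)$ elements. Now let $j$ be large and $j-\sqrt j\le i\le j$. Some integer $x\in[i,i+\sqrt i]$ lies outside $E_i\cup E_j$. It is within $\sqrt i$ of $i$ and within $\sqrt j$ of $j$. Hence $|a_j-a_i|\le|a_j-a_x|+|a_x-a_i|\le2\epsilon j^{\alpha/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Continuity is part of Lemma \ref{lem:limit}. Taking expectations shows that (a) implies (b), and Proposition \ref{prop:nec} shows that (b) implies (c).

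Assume (c). By \eqref{eq:trunc}, Proposition \ref{prop:key} applies to every $\vb^M$, and almost surely
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\P\Big(\sup_{t\le1}|Z_{\va,n}(t)-Z_{\va^M,n}(t)|>\epsilon\;\Big|\;\calP\Big)=0\quad\text{for all }\epsilon>0.
\]
By Lemma \ref{lem:limit}, $\E\sup_{t\le1}|\calZ_\va(t)-\calZ_{\va^M}(t)|\to0$. By Theorem \ref{thm:GW}, almost surely \eqref{eq:FCLT} holds for all $\va^M$. The approximation theorem for weak convergence \cite[Theorem 3.2]{Billingsley}, applied to the conditional laws, gives (a).
\end{proof}

\subsection{Comparison with earlier conditions}
From here on, constants may depend on the example under discussion. By \eqref{eq:l2}, the condition $\sum_ja_j^2j^{-1-\alpha}<\infty$ from \cite{GW} is sufficient for Theorem \ref{thm:fdd}(i). Part (ii) below shows that it is not necessary, even for \eqref{eq:FCLT}.

\begin{corollary}\label{cor:examples}
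\begin{enumerate}[(i)]
\item If \eqref{eq:holder} holds with $\beta\in[0,\alpha)$, then \eqref{eq:FCLT} holds. The weights $a_j=j^{\alpha/2}\sin\sqrt j$ satisfy \eqref{eq:holder} with $\beta=\alpha$, and for them \eqref{eq:escape} holds.
\item Let $a_j=j^\beta$ with $\beta>0$, $\beta\ne1$. Then \eqref{eq:FCLT} holds if $\beta<(1+\alpha)/2$, and \eqref{eq:escape} holds otherwise.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Enlarging $C$, we may allow $i=0$ in \eqref{eq:holder}. The difference of two independent copies of $N(r)$ is an integer with second moment $2r$. Hence $v(r)\le C(r\wedge r^\beta)$, and $\|\va\|_\rho<\infty$ for $\rho\in(\beta,\alpha)$. Also $\osc_j(\va)\le Cj^{\beta/2}$, so Theorem \ref{thm:main} applies.

For $a_j=j^{\alpha/2}\sin\sqrt j$, the mean value theorem gives $|a_{i+j}-a_i|\le ji^{(\alpha-1)/2}\le j^\alpha$ when $j^2\le i$. When $j^2>i$, we have $|a_{i+j}-a_i|\le2(i+j)^{\alpha/2}\le4j^\alpha$. Let $G$ be standard normal. If $r\to\infty$ with $\sqrt r\to\phi$ modulo $2\pi$, then $r^{-\alpha/2}a_{N(r)}\Rightarrow\sin(\phi+G/2)$, which is nondegenerate. Thus $\liminf_{r\to\infty}r^{-\alpha}v(r)>0$, and $\|\va\|_\alpha=\infty$. For $c\ne0$ we have $\Var(a_{N(r)}-cN(r))\sim c^2r$, so $\|\va-c\vj\|_\alpha=\infty$ as well.

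(ii) If $\beta<(1+\alpha)/2$, the Poincar\'e inequality for the Poisson law gives
\[
v(r)\le r\,\E(a_{N(r)+1}-a_{N(r)})^2\le Cr(1+r)^{2\beta-2}.
\]
So $\|\va\|_\rho<\infty$ for $(2\beta-1)_+<\rho<\alpha$, and $\osc_j(\va)\le Cj^{\beta-1/2}=o(j^{\alpha/2})$. Otherwise, fix $c\in\R$. For large $j$ and $j-\sqrt j\le i<j$, we have $|a_j-a_i-c(j-i)|\ge C^{-1}(j-i)j^{\beta-1}$. By \eqref{eq:kappa}, $\|\va-c\vj\|_\alpha^2$ dominates a multiple of a tail of the divergent series $\sum_jj^{2\beta-2-\alpha}$.
\end{proof}

\begin{remark}\label{rem:critical}
One cannot take $\rho=\alpha$ in Theorem \ref{thm:main}. The weights $a_j=(-1)^jj^{\alpha/2}\log^{-3/4}(j+1)$ satisfy \eqref{eq:osc} and, by \eqref{eq:l2}, $\|\va\|_\alpha<\infty$. Let $k$ be large, and let $1/2\le s<t\le1$ with $t-s\ge1/(2k)$. For $r\ge2k$, the event $\{N(rs)\ge r/4\}$ has probability at least $1/2$. On this event and given $N(rs)$, the variable $a_{N(rt)}$ has modulus at least $C^{-1}r^{\alpha/2}\log^{-3/4}r$, and takes each sign with probability at least $1/4$. Hence
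\[
\E(\calZ_\va(t)-\calZ_\va(s))^2\ge C^{-1}\int_{2k}^\infty\frac{\dd r}{r\log^{3/2}r}\ge C^{-1}(\log k)^{-1/2}.
\]
By Sudakov's inequality \cite[Chapter 3]{LT}, the expected maximum of $\calZ_\va$ over $k$ equally spaced points of $[1/2,1]$ is at least $C^{-1}(\log k)^{1/4}$. A bounded Gaussian process has an integrable supremum, so $\calZ_\va$ has no version in $D([0,1])$.
\end{remark}

\section{Linear statistics of eigenvalues}\label{sec:linear}
Let $f$ be a continuous real function on $\R/\mathbb Z$, and let $S_n(f)=\sum_{i=1}^nf(\vartheta_{n,i})$, where $e^{2\pi\ii\vartheta_{n,i}}$ are the eigenvalues of $M_n$. A cycle of length $j$ contributes the $j$-th roots of unity. Hence
\[
S_n(f)=n\widehat f(0)+S_{\va,n},\qquad a_j=\sum_{i=0}^{j-1}f(i/j)-j\widehat f(0).
\]
It is noted in \cite[Section 4]{GW} that \eqref{eq:holder} is hard to relate to the regularity of $f$. Our conditions can be checked on the Sobolev scale. Write $f\in H^s$ if $\sum_{k\in\mathbb Z}|k|^{2s}|\widehat f(k)|^2<\infty$.

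\begin{theorem}
Let $s>1/2$, and let $\va$ be associated with $f\in H^s$ as above. Then the conclusion of Theorem \ref{thm:fdd}(i) holds with $c=0$. The convergence \eqref{eq:FCLT} holds for all $f\in H^s$ if and only if $s\ge1-\alpha/2$.
\end{theorem}
\begin{proof}
The Fourier series converges absolutely, so $a_j=j\sum_{k\ne0}\widehat f(jk)$. For $\sigma\in(1/2,s]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sobolev}
a_j^2\le Cj^{2-2\sigma}\sum_{l\ne0,\ j\mid l}|l|^{2\sigma}|\widehat f(l)|^2.
\end{equation}
Take $\sigma<s$. The number of divisors of $l$ is $O(|l|^{2(s-\sigma)})$. So $\sum_ja_j^2j^{-1-\rho}<\infty$, and hence $\|\va\|_\rho<\infty$, for every $\rho\in(0,1)$. This proves the first claim, and shows that \eqref{eq:FCLT} is equivalent to \eqref{eq:osc}.

If $s\ge1-\alpha/2$, then \eqref{eq:sobolev} with $\sigma=s$ gives $a_j=o(j^{\alpha/2})$, since the sum there involves only $|l|\ge j$. On the other hand,
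\[
f(x)=\sum_{k\ge1}2^{-k(1-\alpha/2)}\cos(2\pi2^kx)
\]
belongs to $H^s$ for all $s<1-\alpha/2$. For $k\ge2$ it has $a_{2^k}\ge2^{k\alpha/2}$ and $a_{2^k-1}=0$, so \eqref{eq:osc} fails.
\end{proof}

\section{Characteristic polynomials on the unit circle}\label{sec:char}
Let $z=e^{2\pi\ii\gamma}$ with $\gamma$ irrational. Since $\det(I-zM_n)=\prod_j(1-z^j)^{C_{n,j}}$,
\[
\log|\det(I-zM_n)|=S_{\va,n}\qquad\text{with}\qquad a_j=\log|1-z^j|,\quad j\ge1.
\]
The argument of the determinant corresponds to bounded weights, so it is covered by Theorem \ref{thm:GW}. The modulus was left open in \cite[Section 5]{GW}. For uniform permutations, a central limit theorem is proved in \cite{HKOS} when $\gamma$ is of finite type. Let $(q_k)$ be the denominators of the continued fraction convergents of $\gamma$.

\begin{theorem}
Let $\va$ be as above.
\begin{enumerate}[(i)]
\item If
\begin{equation}\label{eq:series}
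\sum_k\frac{(\log q_{k+1})^2}{q_k^{1+\alpha}}<\infty,
\end{equation}
then the conclusion of Theorem \ref{thm:fdd}(i) holds with $c=0$. Otherwise \eqref{eq:escape} holds.
\item The process $Z_{\va,n}$ converges weakly in $D([0,1])$ to a continuous process if and only if $\log q_{k+1}=o(q_k^{\alpha/2})$. In that case \eqref{eq:FCLT} holds.
\end{enumerate}
\end{theorem}
Both conditions hold whenever $\gamma$ is not a Liouville number, and hence for almost every $\gamma$.

\begin{proof}
Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$, so that $a_j=\log\langle j\gamma\rangle+O(1)$. We use three standard facts \cite{Khinchin}. First, $q_k$ grows at least geometrically. Second, for $k\ge1$ and $1\le j<q_{k+1}$,
\[
\frac1{2q_{k+1}}<\langle q_k\gamma\rangle<\frac1{q_{k+1}}\qquad\text{and}\qquad\langle j\gamma\rangle\ge\langle q_k\gamma\rangle.
\]
Third, by Legendre's theorem, if $\langle j\gamma\rangle<1/(2j)$, then $j$ is a multiple of some $q_k$ with $\langle j\gamma\rangle>1/(2q_{k+1})$.

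By the third fact and \eqref{eq:l2}, for every $\rho\in(0,1)$,
\begin{equation}\label{eq:upper}
\|\va\|_\rho^2\le C\sum_{j\ge1}\frac{\log^2(2j)}{j^{1+\rho}}+C\sum_k\sum_{l\ge1}\frac{\log^2(2q_{k+1})}{(lq_k)^{1+\rho}}\le C+C\sum_k\frac{(\log q_{k+1})^2}{q_k^{1+\rho}}.
\end{equation}
By the second fact, for large $k$,
\begin{equation}\label{eq:spike}
|a_{q_k}-a_i|\ge\log q_{k+1}-\log q_k-C\quad\text{for } 1\le i<q_k.
\end{equation}

(i) By \eqref{eq:upper}, the condition \eqref{eq:series} implies $\|\va\|_\alpha<\infty$. Conversely, suppose that $\|\va-c\vj\|_\alpha<\infty$. The weights are bounded on $A=\{j:\langle j\gamma\rangle\ge1/4\}$, and by equidistribution $A$ fills asymptotically half of every long interval. Suppose $c\ne0$, and consider the pairs $i,j\in A$ with $\sqrt j/2\le j-i\le\sqrt j$. By \eqref{eq:kappa}, they contribute to $\|\va-c\vj\|_\alpha^2$ at least a multiple of a tail of $\sum_{j\in A}j^{-\alpha}=\infty$. So $c=0$. Now \eqref{eq:kappa} and \eqref{eq:spike} give
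\[
\sum_kq_k^{-1-\alpha}\left(\log q_{k+1}-\log q_k-C\right)_+^2<\infty,
\]
which implies \eqref{eq:series}. Theorem \ref{thm:fdd} completes the proof of (i).

(ii) Suppose that $\log q_{k+1}=o(q_k^{\alpha/2})$. Then $\|\va\|_\rho<\infty$ for every $\rho\in(0,1)$, by \eqref{eq:upper}. For $q_k\le j<q_{k+1}$ we have $|a_j|\le C+\log q_{k+1}=o(j^{\alpha/2})$. So Theorem \ref{thm:main} applies.

Conversely, weak convergence rules out \eqref{eq:escape}, so $\|\va\|_\alpha<\infty$ by part (i) and \eqref{eq:upper}. If the limit is continuous, Proposition \ref{prop:nec} gives $\osc_{q_k}(\va)=o(q_k^{\alpha/2})$. By \eqref{eq:spike}, $\log q_{k+1}=o(q_k^{\alpha/2})$.
\end{proof}

\end{document}
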